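# Shared Preemption in Supervisor Localization of Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervisor localization of timed discrete-event systems, the clock tick is the one event that several local automata may block. We ask how much memory is saved if they divide this duty. Consider a supervisor whose decisions depend on an untimed mode and on a fixed number of threshold or difference tests on $d$ timers of range $N$, with $d$ and the untimed data fixed. Preemptors built from preemption covers may need $(N+1)^d$ states each. We prove that if an event may own several local automata, then $O(N^{\nu}\log^{2d}N)$ states suffice in total, where $\nu\le\lceil d/2\rceil$ is the matching number of the graph of timer comparisons. Threshold tests give $\nu=1$, whatever the number of timers. For every graph the exponent $\nu$ is optimal in the worst case, and the logarithmic factor cannot be removed entirely. The assumption on the supervisor holds automatically for acyclic problems specified by such tests. A case study shows an exponential saving with only one preemptor per event.

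## 1 Introduction

Supervisor localization [2] decomposes a monolithic supervisor into local automata that jointly enforce the same behavior. Zhang, Cai, Gan, Wang and Wonham [1] extended it to the timed discrete-event systems (TDES) of Brandin and Wonham [3]. They give each forcible event a *local preemptor*, constructed from a *preemption cover*. Such a preemptor blocks $tick$ whenever the supervisor preempts it and the preemptor's own event is eligible. Control equivalence asks for less: it is enough that *some* preemptor blocks $tick$.

In this paper we ask how many timers a preemptor must keep once this freedom is used. A supervisor with $d$ timers of range $N$ may have about $N^d$ states, and we seek the exponent of $N$ that remains after localization.

Several lines of work are related.

- The size reductions reported in [1] are empirical, and minimal supervisor reduction is NP-hard [4]. The partial-observation extension [5] builds full responsibility into the definition of a preemptor.
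- Nomura and Takai [6] fuse local forcing decisions by AND or OR rules and derive existence conditions. Gohari and Wonham [7] reduce timed supervisors by passing to a slower clock.
- For timed automata, Guha et al. [8] reduce the number of clocks within a single automaton. Asarin et al. [9] decompose an automaton into one-clock factors, but over an enlarged alphabet. Local preemptors see only plant events and $tick$, and each decides alone.
- Decomposability of an arbitrary finite automaton into smaller factors [10] is EXPSPACE-complete [11]. Spenner [12] shows that exponentially many barely smaller factors can be necessary, and asks which classes decompose in a more useful sense.

We know of no earlier result that lowers the exponent of $N$ for a general class of timed supervisors while preserving their behavior exactly.

Our contribution is to determine the worst-case exponent for supervisors described by a bounded number of tests $x_i\ge c$ and $x_i-x_j\ge c$. This is the form of the guards produced by symbolic timed synthesis [13]. Join two timers when some test compares them, and join every timer to one extra vertex. The exponent is the matching number $\nu$ of this graph, whereas for covers it is $d$. For every $\varepsilon>0$, a number of preemptors independent of $N$, each with $O(N^{\nu+\varepsilon})$ states, is enough. The construction needs either several preemptors per forcible event or a sufficiently large pool of interchangeable forcible events.

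The proof rests on a *tracker*, which follows a whole group of timers approximately for little more than the price of one. Rounding older information more coarsely is an idea from sliding-window algorithms [14]. Our grouping of timers is the first step of Borůvka's spanning tree algorithm [15], and the lower bound $N^\nu$ uses the fooling-set method [16].

Section 2 recalls the model and Section 3 formulates the problem. Section 4 gives the construction and the main results, Section 5 presents a case study, and Section 6 concludes.

## 2 Preliminaries on Timed Discrete-Event Systems

A TDES $\mathbf G$ is obtained from a finite activity graph by assigning lower and upper time bounds to its events [3]. Its alphabet $\Sigma$ consists of these events and $tick$. It contains a set $\Sigma_{hib}$ of prohibitible events and a set $\Sigma_{for}$ of forcible events; we assume $\Sigma_{for}\ne\emptyset$. Events outside $\Sigma_{hib}\cup\{tick\}$ are uncontrollable.

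For a deterministic generator $\mathbf Z$, write $L(\mathbf Z)$ and $L_m(\mathbf Z)$ for its closed and marked behaviors, and put $Elig_{\mathbf Z}(s)=\{\sigma\mid s\sigma\in L(\mathbf Z)\}$. The *size* of $\mathbf Z$ is its number of states. Events outside its alphabet are treated as selfloops.

Given a specification $E$, the monolithic supervisor $\mathbf{SUP}$ is a nonblocking generator of the supremal controllable sublanguage of $E\cap L_m(\mathbf G)$, assumed nonempty. Controllability means that if $s\in L(\mathbf{SUP})$ and $s\sigma\in L(\mathbf G)\setminus L(\mathbf{SUP})$, then either $\sigma\in\Sigma_{hib}$, or $\sigma=tick$ and $Elig_{\mathbf{SUP}}(s)$ contains a forcible event. In the second case $tick$ is *preempted* after $s$.

Following [1], $\mathbf Z$ is a *local preemptor* for $\alpha\in\Sigma_{for}$ if
$$s\in L(\mathbf Z)\ \ \&\ \ s.tick\in L(\mathbf G)\setminus L(\mathbf Z)\ \Rightarrow\ s\alpha\in L(\mathbf G)\cap L(\mathbf Z).$$
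It is a *local controller* for $\beta\in\Sigma_{hib}$ if $s\in L(\mathbf Z)$ and $s\sigma\in L(\mathbf G)\setminus L(\mathbf Z)$ imply $\sigma=\beta$.

Call $\mathbf Z$ *fully responsible* for $\alpha$ if $L(\mathbf{SUP})\subseteq L(\mathbf Z)$, and $s.tick\notin L(\mathbf Z)$ whenever $tick$ is preempted after $s$ and $s\alpha\in L(\mathbf{SUP})$. Every automaton built from a preemption cover for $\alpha$ has this property. Indeed, it follows each string of $L(\mathbf{SUP})$ to a cell containing the current state of $\mathbf{SUP}$. If $\alpha$ preempts $tick$ at that state, preemption consistency implies that no state of the cell has a $tick$ transition [1, Section 4.1].

## 3 Formulation of Shared Localization Problem

A *localization* is a finite family of local preemptors and local controllers such that
$$L(\mathbf G)\cap\bigcap_{\mathbf Z}L(\mathbf Z)=L(\mathbf{SUP}),\qquad L_m(\mathbf G)\cap\bigcap_{\mathbf Z}L_m(\mathbf Z)=L_m(\mathbf{SUP}).\tag{1}$$
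Its *total size* is the sum of the sizes of its members. In [1] each event owns at most one automaton of each kind. We also allow it to own several, running in parallel as in modular supervision.

To speak of the timers of a supervisor, take a complete deterministic automaton over $\Sigma$ with $m$ states, called *modes*, in which $tick$ is a selfloop. Each other transition resets a given subset of the timers $1,\dots,d$, where $d\ge1$. All timers are reset initially.

The *age* $a_i$ is the number of ticks since the last reset of timer $i$. Its *reading* is $x_i=\min(a_i,N)$, where $N\ge2$. Put $a_0=x_0=0$. A *test* is an inequality
$$x_i-x_j\ge c,\qquad i\neq j\in\{0,\dots,d\},\quad c\in\mathbb Z.$$
It is a *threshold test* if one index is $0$. Given a set $\mathcal T$ of $t$ tests, the *signature* of a string consists of the mode it reaches and the outcomes of these tests.

**Definition 1.** The pair $(\mathbf G,\mathbf{SUP})$ is *described by* $\mathcal T$ if the signature of $s$ determines

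- $Elig_{\mathbf G}(s)$, for $s\in L(\mathbf G)$;
- $Elig_{\mathbf{SUP}}(s)$ and whether $s\in L_m(\mathbf{SUP})$, for $s\in L(\mathbf{SUP})$.

The *comparison graph* $\Gamma$ has vertices $0,\dots,d$, all edges $\{0,i\}$, and an edge $\{i,j\}$ for each test. Its *matching number* $\nu$ is the largest number of pairwise disjoint edges.

Thus $1\le\nu\le\lceil d/2\rceil$, and $\nu=1$ if all tests are threshold tests. Every TDES meets the first condition, with its activities as modes and with one timer and at most two threshold tests per event.

A specification is *given by guards* on a test set $\mathcal T_0$ if each $\mathcal T_0$-signature determines $Elig_{\mathbf G}$, a set of *permitted* events within it, and a marking, with the following property. A string lies in $E\cap L_m(\mathbf G)$ exactly when each of its events is permitted as it occurs and its final signature is marked.

If the permitted behavior is already controllable and nonblocking, then $\mathcal T_0$ describes $(\mathbf G,\mathbf{SUP})$. Otherwise synthesis may create new tests. Call the problem *acyclic* if the non-tick mode transitions that are ever permitted form an acyclic graph, as for a single production run.

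**Proposition 1.** In an acyclic problem, $(\mathbf G,\mathbf{SUP})$ is described by a number of tests bounded in terms of $d$, $m$, $|\Sigma|$ and $|\mathcal T_0|$ alone.

The proof is in the Appendix. The *Shared Localization Problem* is the following: given a pair described by $\mathcal T$, acyclic or not, construct a localization whose total size grows as slowly as possible with $N$.

## 4 Procedure of Shared Localization

We read a string as a word over $\{tick,\rho_1,\dots,\rho_d\}$, where $\rho_i$ denotes a reset of timer $i$. The word begins with $\rho_1\cdots\rho_d$, and each non-tick event is replaced by its resets in increasing order.

### 4.1 Tracking a Group of Timers

Consider timers $1,\dots,k$. Fix integer *offsets* $p_i$, positive integer *tolerances* $S_i$, an integer precision $K\ge1$ and an integer horizon $H\ge2$. A word is *aligned* if

- all of $\rho_1,\dots,\rho_k$ occur, and their last occurrences come in this order;
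- $a_1\le H$;
- for some $\tau$, $|a_i-p_i-\tau|\le S_i$ for all $i$.

On aligned words we want each $a_i$ to within $S_i/K$. The difficulty is that an automaton cannot know which reset is the last, so rounding errors must not build up over repeated resets.

Call $i$ an *anchor* if $S_i<S_j$ for all $j<i$; thus $1$ is an anchor. For $i>1$ let $i^-$ be the largest anchor below $i$, so that $S_{i^-}=\min_{j<i}S_j$. Put
$$W_i=\max(S_i,S_{i^-}),\qquad R=9k^2K.$$
Let $g_i(y)$ be the largest power of two not exceeding $\max\{1,\min(y,W_i)/R\}$.

The *tracker* keeps a stack of timers $1,\dots,h$, initially empty. An anchor $i$ on the stack stores an estimate $y_i$ of its age. A non-anchor stores an integer $z_i$, and its estimate is $y_i=y_{i^-}-z_i$.

**(On $\rho_i$)** Remove all timers $\ge i$ from the stack. Then push $i$ if $i=1$, or if the stack is now exactly $1,\dots,i-1$ and
$$|y_{i^-}-(p_{i^-}-p_i)|\le3W_i.\tag{2}$$
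An anchor is pushed with $y_i=0$. A non-anchor is pushed with $z_i$ equal to $y_{i^-}$ rounded down to a multiple of $\lceil S_i/K\rceil$.

**(On $tick$)** Add $1$ to the estimate of each anchor on the stack. Then visit the anchors $i>1$ from the top down. Round the gap $D_i=y_{i^-}-y_i$ down to a multiple of $g_i(y_i)$, by subtracting the remainder from the estimates of all anchors below $i$. Finally, empty the stack if $y_1>H$.

The tracker *reports* $(y_1,\dots,y_k)$ when its stack is full.

**Lemma 1.**

(i) On every word, each timer on the stack satisfies $|y_i-a_i|\le S_i/K$.

(ii) The tracker reports on every aligned word.

(iii) It has $O(H(K\log H)^k)$ reachable states, with a constant depending only on $k$.

*Proof.* Rounding $D_i$ changes no other gap, and no estimate of an anchor $\ge i$. Hence after every letter each $D_i$ is a nonnegative multiple of $g_i(y_i)$, and each anchor satisfies $0\le y_i\le a_i$.

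A *stay* of a timer is the period from a push to the next removal. Successive roundings down to powers of two amount to one rounding down to the largest of them. So during a stay of an anchor $j>1$ that has lasted $u$ ticks, $D_j$ loses in total at most
$$\min(u,W_j)/R.\tag{3}$$

(i) We first treat anchors, by induction on the length of the word. The error $a_i-y_i$ is the total loss of the gaps $D_j$, over anchors $j>i$, during the current stay of $i$.

Consider a push of such a $j$. Each anchor $l$ with $i<l\le j$ passed (2) when, by induction, $y_{l^-}$ was in error by at most $S_{l^-}=W_l$. Thus $a_{l^-}-a_l$ is within $4W_l\le4S_i$ of $p_{l^-}-p_l$. Summing over $l$ gives, at the moment of the push,
$$|a_i-(p_i-p_j)|\le4kS_i.$$

All stays of $j$ within the current stay of $i$ therefore begin in one window of $8kS_i$ ticks. They are disjoint, so all but the last have total duration at most $8kS_i$. By (3) and $W_j\le S_i$, the loss over all of them is at most $(8k+1)S_i/R$. Summing over $j$ gives $a_i-y_i\le9k^2S_i/R=S_i/K$.

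For a non-anchor $i$, the error $y_i-a_i$ is the remainder dropped at its push, minus the later growth of $a_{i^-}-y_{i^-}$. Both terms lie in $[0,S_i/K]$, since $S_{i^-}\le S_i$.

(ii) Timer $1$ is pushed at the last $\rho_1$. It remains on the stack because $y_1\le a_1\le H$. Suppose $1,\dots,i-1$ are on the stack at the last $\rho_i$. By alignment, the age of $i^-$ at that moment is within $S_{i^-}+S_i\le2W_i$ of $p_{i^-}-p_i$. By (i), condition (2) holds and $i$ is pushed. No $\rho_j$ with $j\le i$ follows, so $i$ is never removed.

(iii) Fix the height of the stack. For each anchor on it, fix the power of two $U_i$ with $U_i\le y_i+1<2U_i$. There are $O(\log^kH)$ such choices, and $U_i\le U_{i^-}$. The estimate of the top anchor $j$ has at most $U_j$ values.

Given $y_i$, the gap $D_i$ is a multiple of $g_i(y_i)\ge\min(U_i,W_i)/(4R)$. It lies in $[0,2U_{i^-})$. By (2) and (3) it also lies in a fixed interval of length $7W_i$. Its number of values is therefore at most
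$$1+4R\,\frac{\min(2U_{i^-},7W_i)}{\min(U_i,W_i)}\ \le\ 29R\,\frac{U_{i^-}}{U_i}.$$
These ratios telescope, so the anchors together have at most $U_1(29R)^{q-1}$ values, where $q$ is their number and $U_1\le H+1$. By (2), each $z_i$ has at most $6K+2$ values. Multiplying gives the bound. $\square$

### 4.2 Sharing the Tests among Monitors

We next build automata that may stay silent but never report wrongly. Tests with $|c|>N$ have constant outcomes and can be ignored. Form the following *age tests*:

- $a_i-a_0\ge N$, for each timer $i$;
- for each test $x_i-x_j\ge c$, the inequalities $a_i-a_j\ge c$, $\ a_i-a_0\ge c+N$ (if $i\ne0$), and $a_0-a_j\ge c-N$ (if $j\ne0$).

There are at most $3t+d$ of them. Each lies on an edge of $\Gamma$ and has a constant of absolute value at most $2N$. The *margin* of an age test is the absolute difference between its two sides.

An age test is *within* a set $J$ of timers if both its indices lie in $J\cup\{0\}$. If all timers outside $J$ have age at least $N$, then the age tests within $J$ determine the outcomes of $\mathcal T$. The first kind tells which readings equal $N$, and the second kind covers the resulting cases.

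**Definition 2.** Fix an integer $\lambda\ge1$. A *scenario* consists of a linearly ordered set $J$ of timers and, for each $i\in J$, a level $\ell_i\in\{0,\dots,\lambda\}$ and a chosen age test within $J$ that involves $i$.

The number of scenarios is
$$M\le2^d\,d!\,\big((3t+d)(\lambda+1)\big)^d.\tag{4}$$
Put $H=(d+2)N$, $B=\lceil H^{1/\lambda}\rceil$ and $K=5dB$. The *monitor* of a scenario is constructed as follows.

**(Step 1)** For $i\in J$ let $f(i)$ be the other index of its chosen test. Consider the graph formed by the edges $\{i,f(i)\}$. The timers of one connected component form a *group*. The components are disjoint and each contains an edge of $\Gamma$, so there are at most $\nu$ groups.

**(Step 2)** In each component, iterating $f$ leads either to $0$ or to a unique cycle. Take as its *root* the vertex $0$ or the least vertex of that cycle, and give the root offset $0$. For every other vertex $i$, define $p_i$ from $p_{f(i)}$ so that substituting $p$ for $a$ turns the chosen test of $i$ into an equality. Put $S_i=dB^{\ell_i}$.

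**(Step 3)** Run one tracker for each group, numbering its timers in the order of the scenario and ignoring other resets. On each $\rho_i$ with $i\notin J$, discard all trackers, count $N$ ticks afresh, and then restart the trackers with empty stacks.

**(Step 4)** Suppose no count is in progress and all trackers report. Consider all integer vectors $(a'_i)_{i\in J}$ with $|a'_i-y_i|\le S_i/K$. If they agree on every age test within $J$, report the resulting outcomes of $\mathcal T$. In every other case stay silent.

**Lemma 2.** Each monitor has $O(N^{\nu+d/\lambda}\log^dN)$ states. On every string, every report is correct and at least one monitor reports.

*Proof.* The groups contain at most $d$ timers in all. By Lemma 1(iii), a monitor has $N+O(H^\nu(K\log H)^d)$ states, and $K=O(N^{1/\lambda})$. This gives the size bound.

When a monitor reports, all timers outside $J$ have age at least $N$. By Lemma 1(i), the true ages form one of the vectors in Step 4. So the report is correct.

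Now fix a string. One of the $d+1$ intervals $(jN,(j+1)N]$, $0\le j\le d$, contains no age. For that $j$, let $J=\{i\ge1\mid a_i\le jN\}$, ordered by last reset. Ages in $J$ are at most $dN$. Every other age exceeds $N$, and exceeds each age in $J$ by more than $N$. Hence the last count of Step 3, if there is one, is completed before the last reset of any timer in $J$.

For $i\in J$ choose an age test of least margin $\mu_i$ among those within $J$ that involve $i$. Then $\mu_i\le H\le B^\lambda$. Let $\ell_i$ be the least level with $\mu_i\le B^{\ell_i}$. We show that the monitor of this scenario reports.

If $f(i)\ne0$, then $\mu_{f(i)}\le\mu_i$, because the chosen test of $i$ also involves $f(i)$. So the path from $i$ to its root $r$ has at most $d$ edges, each of margin at most $\mu_i$. Along each edge, $a-p$ changes by the margin of that edge, up to sign. Therefore
$$|a_i-p_i-a_r|\le d\mu_i\le S_i.$$
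Each tracker has thus read an aligned word, and it reports by Lemma 1(ii).

Finally, $S_i/K=B^{\ell_i-1}/5$. If $\ell_i=0$, this is less than $1$, which forces $a'_i=a_i$. Otherwise it is less than $\mu_i/5$. In both cases $|a'_i-a_i|\le2\mu_i/5$.

Take any age test within $J$, of margin $\mu$. Its timers satisfy $\mu_i\le\mu$, so replacing $a$ by $a'$ moves its left side by at most $4\mu/5$. The outcome is unchanged, including when $\mu=0$. Hence the monitor reports. $\square$

### 4.3 Main Result

**Theorem 1.** Let $(\mathbf G,\mathbf{SUP})$ be described by $t$ tests on $d$ timers of range $N$, with $m$ modes and matching number $\nu$. For every integer $\lambda\ge1$ there is a localization with $M=O(\lambda^d)$ preemptors per forcible event and $M$ controllers per prohibitible event, each of size
$$O\big(m\,N^{\nu+d/\lambda}\log^dN\big).$$
The constants depend only on $d$ and $t$. If some $M$ forcible events are all eligible in $\mathbf{SUP}$ whenever $tick$ is preempted, then one preemptor per forcible event suffices.

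Two choices of $\lambda$ are of interest.

- With $\lambda=\lceil2d/\varepsilon\rceil$, the number of automata is bounded independently of $N$, and each has $O(mN^{\nu+\varepsilon})$ states, with a constant that also depends on $\varepsilon$.
- With $\lambda=\lceil\log_2N\rceil$, the total size is $O(|\Sigma|\,m\,N^\nu\log^{2d}N)$.

By Proposition 1, every acyclic problem has a localization of total size $O(N^{\lceil d/2\rceil}\log^{2d}N)$, with a constant depending only on $d$, $m$, $|\Sigma|$ and $|\mathcal T_0|$. The next theorem shows that these exponents are sharp, and that covers cannot attain them when $d\ge2$.

**Theorem 2.** Let $N\ge4$, and let $\Gamma$ be any graph on $\{0,\dots,d\}$ containing all edges $\{0,i\}$.

(i) There is an acyclic problem, described by $O(d^2)$ tests with comparison graph $\Gamma$ and with $m$ depending only on $d$, in which every localization has total size at least $\lfloor N/4\rfloor^\nu$. It may be given any positive number of forcible events, all eligible whenever $tick$ is preempted.

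(ii) In the same problem, the product of the sizes in any localization is at least $(N+1)^d$. Every fully responsible automaton, and hence every preemptor built from a cover, has at least $(N+1)^d$ states.

(iii) There is an acyclic problem with two timers, two threshold tests and constant $m$ in which every localization has total size $\Omega(N\log N/\log\log N)$.

*Proof of Theorem 1.* Take the product of each monitor with the mode automaton. This is a complete automaton over $\Sigma$, some of whose states report the current signature. Call a signature *legal* if some string of $L(\mathbf{SUP})$ has it. Mark all states except those reporting a legal signature that is unmarked in $\mathbf{SUP}$.

For each $\alpha\in\Sigma_{for}$, take a copy of each product. Delete $tick$ at the states reporting a legal signature at which $tick$ is preempted and $\alpha$ is eligible in $\mathbf{SUP}$. The copy is a local preemptor: reports are correct, the signature determines $Elig_{\mathbf G}$, and $\alpha$ is never deleted.

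For each $\beta\in\Sigma_{hib}$, take another copy of each product. Delete $\beta$ at the states reporting a legal signature at which $\beta$ is not eligible in $\mathbf{SUP}$. This is a local controller.

Since reports are correct, no copy refuses a string of $L(\mathbf{SUP})$ or unmarks a string of $L_m(\mathbf{SUP})$. This proves $(\supseteq)$ in both parts of (1).

Conversely, let $s\in L(\mathbf{SUP})$ and $s\sigma\in L(\mathbf G)\setminus L(\mathbf{SUP})$. By Lemma 2, some monitor reports after $s$. If $\sigma$ is prohibitible, the copy of this monitor for $\sigma$ refuses it. Otherwise $\sigma=tick$ and some forcible $\alpha$ is eligible in $\mathbf{SUP}$, so the copy for $\alpha$ refuses $tick$. Induction on length gives the first equality in (1). A string of $L(\mathbf{SUP})\setminus L_m(\mathbf{SUP})$ is unmarked in every copy of a reporting monitor, which gives the second.

If $M$ forcible events are eligible at every preemption, assign the monitors to them one to one and keep only these preemptors. The same argument applies. The counts follow from (4) and Lemma 2. $\square$

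*Proof of Theorem 2.* In the plant, events $h_1,\dots,h_d$ may each occur at most once, in any order, and $h_i$ resets timer $i$. At any point one of the inspection events $q_0,\dots,q_d$ may occur. After that, the only possible activity transition is a single response by any one of the forcible events. All time bounds are $(0,\infty)$, so $tick$ is always eligible. No event is prohibitible, and all states are marked.

The specification forbids $tick$ between $q_j$ and the response whenever a condition $\Phi_j(x)$ holds. It is controllable, so it equals $L(\mathbf{SUP})$.

Let $n=\lfloor N/4\rfloor$. Write a maximum matching as $\{i_e,j_e\}$, $1\le e\le\nu$, with $j_\nu=0$ if vertex $0$ is matched. Define
$$\Phi_0:\ x_{i_e}-x_{j_e}=2n\ \text{ for all }e,\qquad\qquad\Phi_i:\ x_i=N\quad(1\le i\le d).$$
Add one unused test for each remaining edge of $\Gamma$.

(i) Let $u$ be an integer vector in $[1,n]^{\nu-1}\times[n+1,2n]$. Let $s_u$ consist of $2n$ ticks, with $h_{i_e}$ placed just after tick number $u_e$. Let $s'_u$ consist of $u_\nu$ ticks, with $h_{j_e}$ placed just after tick number $u_e$ when $j_e\ne0$, followed by $q_0$.

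The string $s_vs'_u$ has at most $N$ ticks and ends with $x_{i_e}-x_{j_e}=2n+u_e-v_e$. So $tick$ is preempted after it exactly when $u=v$.

For each $u$ choose a member of the localization that refuses $tick$ after $s_us'_u$, and record its state after $s_u$. If $u\ne v$ gave the same member and state, that member would refuse $tick$ after $s_vs'_u$, contradicting (1). The total size is therefore at least $n^\nu$.

(ii) Every vector of readings in $[0,N]^d$ is reached before inspection by some string with $N$ ticks. Suppose two such vectors satisfy $x_i>x'_i$. After the continuation $tick^{N-x_i}q_i$, event $tick$ is preempted in the first case and allowed in the second. So the $(N+1)^d$ strings lead to distinct tuples of local states. For the same reason they lead to distinct states of any fully responsible automaton.

(iii) Take $d=2$. Let $\Phi_0$ be "$x_1=N$ and $x_2<N$", and let $\Phi_1,\Phi_2$ be false. For $1\le g\le N/2$, event $tick$ is preempted after $tick^g\,h_2\,tick^\tau q_0$ exactly when $N-g\le\tau<N$. Let $F(\mathbf Z,g)$ be the set of $\tau$ for which the member $\mathbf Z$ refuses $tick$ there. By (1), the union of these sets over $\mathbf Z$ is exactly that interval of $g$ integers.

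Let $c$ count the pairs consisting of a member $\mathbf Z$ and a translation class of nonempty sets $F(\mathbf Z,g)$. For $0\le j\le N/2$, the state of $\mathbf Z$ after $tick^g\,h_2\,tick^j$ determines the set $F(\mathbf Z,g)-j$. Different classes, and different translates within a class, require different states. Hence the total size is at least $cN/2$.

For each $g$, at most $c$ of the sets $F(\mathbf Z,g)$ are nonempty, so some class has cardinality in $[g/c,g]$. These intervals are disjoint for $g=1,\,c+1,\,(c+1)^2,\dots$. Since there are at most $c$ classes, $(c+1)^c>N/2$. Thus $c=\Omega(\log N/\log\log N)$. $\square$

The bound on the number of tests in Theorem 1 cannot be dropped. For a fixed plant of the above kind there are $2^{(N+1)^d}$ choices of $\Phi_0$, all with different behaviors, but only $2^{O(S\log S)}$ families of total size at most $S$. Some choice therefore needs total size $\Omega(N^d/\log N)$.

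## 5 Case Study: Independent Machines

The number of monitors in (4) is large, but sharing can already help with one preemptor per event. Consider $d$ machines. Machine $i$ has one activity and one forcible service event $\alpha_i$, with time bounds $(1,\infty)$. Let $x_i$ count the ticks since its last service, or since the start. The specification requires that no $x_i$ exceed $N$, where $N\ge2$. All states are marked.

This specification is controllable. The supervisor preempts $tick$ exactly when some $x_i=N$, and $\alpha_j$ is eligible exactly when $x_j\ge1$. Give $\alpha_i$ the counter $x_i$, over the alphabet $\{\alpha_i,tick\}$, with $tick$ undefined at $x_i=N$. These counters are local preemptors and satisfy (1). Each has $N+1$ states and observes no other machine.

Now let $\mathbf Z$ be built from a preemption cover, say for $\alpha_1$. It must block $tick$ whenever *any* machine is due and $x_1\ge1$. Write $b_i$ for the string that lists all $\alpha_j$ with $j\ne i$.

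Every $x\in[1,N-1]^d$ is reached by a string with $N$ ticks in which each $\alpha_i$ follows tick number $N-x_i$. If two such vectors satisfy $x_i>x'_i$, continue both with $(b_i\,tick)^{N-x_i}$. This is legal in both cases and leaves $\alpha_1$ eligible, but $tick$ is then preempted only in the first. So $\mathbf Z$ has at least $(N-1)^d$ states.

Moreover, $\mathbf Z$ must observe every $\alpha_j$. It refuses $tick$ after $tick\,(b_j\,tick)^{N-1}$, yet must allow it if $\alpha_j$ is inserted before the last tick of that string.

For six machines and $N=11$, sharing gives six preemptors with $12$ states each and no communication. Every cover gives a preemptor with at least $10^6$ states that observes all machines. Thus the remark in [1, Section 4.3], that suitable covers yield state-minimal preemptors, does not hold if minimality is taken over all solutions of the localization problem posed there.

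## 6 Conclusions

For supervisors described by boundedly many timer tests, dividing responsibility among several local automata lowers the worst-case exponent of $N$ from the number of timers to the matching number of the comparison graph. The controlled behavior remains exactly that of the monolithic supervisor.

Our constants grow quickly with $d$ and $t$, and the general construction does not try to reduce communication. Two questions remain open: the exact power of $\log N$ in the total size, and the best size when only a few preemptors are available.

## A Appendix

We prove Proposition 1 by a backward symbolic computation, in the spirit of [13]. A *configuration* is a mode together with a vector of readings. By the usual state-based computation of the supremal controllable sublanguage [3], $\mathbf{SUP}$ is the permitted behavior restricted to the largest set $V$ of configurations with the three properties below. Call an event *safe* if it is permitted and leads into $V$. At each configuration of $V$:

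1. every uncontrollable event eligible in $\mathbf G$ is safe;
2. if $tick$ is eligible in $\mathbf G$, then $tick$ or some forcible event is safe;
3. a marked configuration can be reached by safe events.

Treat the modes in reverse topological order. Suppose that in all later modes $V$ is a Boolean combination of boundedly many tests. Then so is each of the following conditions on the readings $x$ in the current mode:

- $U(x)$: property 1 holds;
- $T(x)$: $tick$ is permitted;
- $F(x)$: $tick$ is not eligible in $\mathbf G$, or some forcible event is safe;
- $C(x)$: the configuration is marked, or some non-tick event is safe.

Write $x^j$ for the vector with entries $\min(x_i+j,N)$. We claim that $x$ belongs to $V$ in this mode exactly when, for some $k\ge0$,
$$\bigwedge_{0\le j\le k}U(x^j)\ \wedge\bigwedge_{0\le j<k}T(x^j)\ \wedge\ C(x^k)\ \wedge\ \Big[F(x^k)\vee\big(T(x^k)\wedge x^k=(N,\dots,N)\big)\Big].\tag{5}$$

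If (5) holds, adding $x^0,\dots,x^k$ to $V$ preserves properties 1–3, so these configurations belong to $V$ by maximality. Conversely, start from $x\in V$ and follow ticks while they are safe. If this stops at $x^k$, properties 2 and 3 give $F(x^k)$ and $C(x^k)$. Otherwise it reaches $(N,\dots,N)$, where $T$ holds and property 3 gives $C$. This proves the claim.

Split each minimum into its two cases. Condition (5) then becomes a formula with quantified integers $j,k$, whose atoms are difference inequalities among $0,x_1,\dots,x_d,-j,-k$. Over the integers, the negation of such an atom is again such an atom. An existential quantifier is eliminated by passing to disjunctive normal form and comparing each lower bound on the variable with each upper bound. The result consists of difference inequalities, whose number is bounded in terms of the number of atoms alone.

Hence $V$ is defined by boundedly many tests in the current mode, and by induction in every mode. The events of $Elig_{\mathbf{SUP}}$ are the safe ones, so they too are determined by boundedly many tests. The marking and $Elig_{\mathbf G}$ are determined by $\mathcal T_0$. $\square$
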